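# How Many Candidates Does Parameter-Free Stochastic Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization with $T$ gradient queries, Attia and Koren (2024) matched tuned SGD given a noise bound that is accurate to a factor $\sqrt T$, and showed that some such knowledge is necessary. We determine what can be achieved with no noise bound at all. Under bounded noise, we give a method that returns three points, one of which attains the optimal accelerated rate for Lipschitz, smooth and Hölder smooth objectives. The method is told only a range for the distance to a minimizer, and this range affects the rate doubly logarithmically. With two points, one being the initialization, it attains the rate of tuned SGD. A single output therefore matches tuned SGD whenever that rate is below the initial gap. A matching lower bound shows that two points do not permit acceleration. More generally, we find the polynomial cost of adaptation for every number of points and every noise moment $p>2$.

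## 1 Introduction

A parameter-free method should converge as fast as a tuned one without being told the quantities that determine the tuning. In convex optimization these are the distance $D$ to a minimizer, the noise level $\sigma$, and the Lipschitz constant $G$ or smoothness $\beta$. Given a bound $\sigma_{\max}\ge\sigma$ and stochastic gradients alone, Attia and Koren (2024, Theorems 3 and 5) obtained the rates

$$
\widetilde O\Big(\frac{D(G+\sigma)}{\sqrt T}+\frac{D\sigma_{\max}}{T}\Big)
\quad\text{and}\quad
\widetilde O\Big(\frac{\beta D^2}{T}+\frac{D\sigma}{\sqrt T}+\frac{D\sigma_{\max}}{T}\Big). \tag{1}
$$

Kreisler et al. (2024) improved $\beta D^2/T$ to $\beta D^2/T^2$, still with the $\sigma_{\max}$ term. Lower bounds show that this term cannot simply be deleted (Attia and Koren, 2024; Carmon and Hinder, 2024; Khaled and Jin, 2024).

The lower bound of Attia and Koren relies on an instance where the initialization already meets the tuned rate. In their Appendix C they exclude such instances and recover the tuned Lipschitz rate without a noise bound. For smooth objectives, that argument leaves a term $D\|\nabla f(w_1)\|/\sqrt T$, which can be as large as $\beta D^2/\sqrt T$.

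This raises two questions. Is the need for a noise bound confined to problems that were solved from the start? If it is not, how much remains undetermined after the gradients have been seen?

We answer both by letting the method return a short list of candidates and measuring the best one. The length of the list is the number of models that a user must compare by other means. For the rate of SGD, an already good initialization is the only obstruction. For acceleration there is a second obstruction, and one more candidate removes it.

### 1.1 Summary of contributions

We state the results here for bounded noise and smooth objectives. Write $N$ for $T/\ln(1/\delta)$ up to doubly logarithmic factors, where $\delta$ is the failure probability.

**Three candidates: the optimal rate with no noise bound.** Knowing nothing about $\beta$ or $\sigma$, our method returns three points, the best of which has error
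$$O\big(\beta D^2/N^2+\sigma D/\sqrt N\big).$$
The same list attains the optimal rate in every Hölder class, including the Lipschitz class (Corollary 1).

**Two candidates: the rate of tuned SGD.** The better of the initialization and one computed point has error
$$O\big(\beta D^2/N+\sigma D/\sqrt N\big).$$
Whenever this quantity is below the initial gap, the computed point itself satisfies the smooth bound in (1) without the $\sigma_{\max}$ term.

**Matching lower bounds.** Neither list can be shortened, even if $\beta$ is known. For fixed $\delta$ and a wide distance range, the following entries are tight up to logarithmic factors.

| Candidates | Best term that can accompany $\sigma D/\sqrt T$ | Best worst-case ratio to the optimal rate |
|---|---|---|
| 1 | $\beta D^2$ | $T^2$ |
| 2 | $\beta D^2/T$ | $T^{1/3}$ |
| 3 | $\beta D^2/T^2$ | $1$ |

Theorems 2 and 3, our main results, give the trade-off for every list length. With Hölder exponent $\nu$ and noise with a bounded $p$-th moment, the optimal rate needs exactly
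$$1+\Big\lceil\frac{1+3\nu}{1+\nu}\cdot\frac{p}{p-2}\Big\rceil$$
candidates (Corollary 2).

**One candidate: all attainable trade-offs.** For any nondecreasing function $\phi$, the term $D\sigma_{\max}/T$ can be replaced by $(D\phi(D)+\sigma\phi^{-1}(\sigma))/N$, alongside the accelerated rate (Theorem 1). The bounds in (1) correspond to a constant $\phi$. Conversely, these trade-offs dominate all others, up to doubly logarithmic factors and the optimal rate itself (Theorem 4).

### 1.2 Additional related work

**Selection by function values.** Given a value oracle, one can run a grid of methods and validate the results (Attia and Koren, 2024; Lawrence et al., 2026). The closest such work is Zhao et al. (2026), who obtain accelerated and universal rates from a grid of logarithmic size. They include the initialization as a candidate to cover the regimes where the target rate is vacuous, and we use the same idea. Their inputs need not bracket $D$, whereas ours must. Our list has constant length and is built from gradients alone. Kreisler et al. (2026) avoid the lower bounds differently, by clipping the outputs of a model. Lists as outputs are familiar from learning with corrupted data (Charikar et al., 2017).

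**Unconstrained online learning.** Cutkosky (2019a) and Cutkosky and Mhammedi (2024) trade the comparator norm against the largest gradient norm. The latter prove upper and lower regret bounds with Fenchel-conjugate penalties, which are the online precedent for Theorems 1 and 4. Our penalty involves only the noise, which is what makes acceleration possible. Regret lower bounds also do not imply stochastic ones.

**Techniques.** Tuning the radius of a projected method follows Attia and Koren (2024), and doing so by bisection follows Carmon and Hinder (2022). Our inner method is UniXGrad (Kavis et al., 2019), analyzed through the anytime conversion of Cutkosky (2019b). Universal rates on a known ball are not new (Rodomanov et al., 2024; Zhao et al., 2026). Our radius test is a noisy accuracy certificate in the sense of Nemirovski et al. (2010). Hiding a bias in a rare event comes from the lower bounds cited above. The new ingredients are the chain of candidates in Section 4 and the multiscale instance in Section 5.

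## 2 Preliminaries

**Notation.** Norms are Euclidean, $[x]_+=\max\{x,0\}$, and $C$ denotes universal constants. The notation $\widetilde O$ hides logarithmic factors. We translate the initialization to $w_1=0$.

### 2.1 Optimization setup

The objective $f:\mathbb R^d\to\mathbb R$ is convex with minimum value $f^\star$. Let $w^\star$ be the minimizer closest to $w_1$, and let $D=\|w^\star\|$. We assume that $f$ is *$(L,\nu)$-smooth* for some $L>0$ and $\nu\in[0,1]$:
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\text{for all }x,y.$$
A $\beta$-smooth function is $(\beta,1)$-smooth. A $G$-Lipschitz function is $(2G,0)$-smooth, with $\nabla f$ a fixed choice of subgradient.

A query at $w$ returns a fresh independent sample $\tilde g(w)$ with
$$\mathbb E\,\tilde g(w)=\nabla f(w),\qquad \big(\mathbb E\|\tilde g(w)-\nabla f(w)\|^p\big)^{1/p}\le\sigma,$$
where $p\in(2,\infty]$. The case $p=\infty$ is the bounded noise model of Attia and Koren. We assume this bound at every $w$ and do not pursue their refinement to local noise bounds.

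### 2.2 Parameter-free algorithmic setup

A method receives $T$, $\delta\in(0,1)$ and a range $[D_{\min},D_{\max}]\ni D$ with $D_{\min}>0$. It makes at most $T$ queries and returns $k$ points. Our methods use the radii $R_i=2^iD_{\min}$ for $0\le i\le J$, and the quantities

$$
J=\Big\lceil\log_2\frac{D_{\max}}{D_{\min}}\Big\rceil+2,\quad
K=\lceil\log_2J\rceil+2,\quad
n=\Big\lfloor\frac{T}{3kK}\Big\rfloor,\quad
\theta=\ln\frac{4kK\log_2T}{\delta},\quad
N=\frac n\theta .
$$

The analysis also uses $\kappa=(2T/\delta)^{1/p}$ and $\bar\sigma=\kappa\sigma$. All upper bounds assume $N\ge\kappa^2$. For bounded noise, $\kappa=1$, $\bar\sigma=\sigma$, and the assumption is $N\ge1$.

We use two primitives.

- $\mathsf{Avg}(w)$ is the mean of $n$ samples of $\tilde g(w)$.
- $\mathsf{Bisect}$ takes a pass/fail test on radii. It returns $\{R_0\}$ if $R_0$ passes, and otherwise returns $\{R_J\}$ if $R_J$ fails. In the remaining case it repeatedly halves an index interval whose lower end fails and whose upper end passes. It then returns $\{R,2R\}$, where $R$ failed and $2R$ passed.

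$\mathsf{Bisect}$ performs at most $K$ tests and does not need the test to be monotone.

### 2.3 Tuned benchmarks

At constant confidence, the rate of tuned SGD and the dimension-free minimax rate are, respectively,

$$
\frac{LD^{1+\nu}}{T^{(1+\nu)/2}}+\frac{\sigma D}{\sqrt T}
\qquad\text{and}\qquad
\varepsilon_\star(T)=\frac{LD^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\sigma D}{\sqrt T}
$$

(Nemirovski and Yudin, 1983; Lan, 2012; Nesterov, 2015; Rodomanov et al., 2024). We put
$$\rho(R)=LR^\nu N^{-(1+3\nu)/2}+\sigma N^{-1/2},$$
so that $\varepsilon_\star(N)=D\rho(D)$.

## 3 Parameter-Free Convex Optimization with One Candidate

Algorithm 1 runs UniXGrad on a ball. Besides a point, it reports the norm $\gamma$ of its averaged gradient and an observable error level $\tau$. A large $\gamma$ suggests that the ball is too small. Algorithm 2 searches over radii, and a function $\phi$ specifies how much evidence it requires before enlarging the ball.

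> **Algorithm 1: $\mathsf{Run}(R)$.** Set $x_0=y_0=0$, $S_0=0$ and $A_t=t(t+1)/2$. Let $P_t(g)$ minimize $t\langle g,z\rangle+\frac{S_{t-1}}{2R}\|z-y_{t-1}\|^2$ over $\|z\|\le R$, with ties broken by a fixed rule. For $t=1,\dots,n$:
>
> 1. Set $\tilde x_t=(A_{t-1}x_{t-1}+ty_{t-1})/A_t$, draw $m_t=\tilde g(\tilde x_t)$, and set $z_t=P_t(m_t)$.
> 2. Set $x_t=(A_{t-1}x_{t-1}+tz_t)/A_t$ and draw two samples $g_t,g_t'$ of $\tilde g(x_t)$.
> 3. Set $y_t=P_t(g_t)$ and $S_t=(S_{t-1}^2+t^2\|g_t-m_t\|^2)^{1/2}$.
>
> Compute
> $$\gamma=\Big\|\frac1{A_n}\sum_t tg_t\Big\|,\qquad \mathcal E=\max_{\|w\|\le R}\frac1{A_n}\sum_t t\langle g_t,z_t-w\rangle,\qquad V=\sum_t\|g_t-g_t'\|^2 .$$
> Return $x=x_n$, $\gamma$, and $\tau=[\mathcal E]_+/R+6\sqrt{\theta V}/n$.

> **Algorithm 2: $\mathsf{Search}(\phi)$.** Call $\mathsf{Bisect}$, where $R$ passes if $\mathsf{Run}(R)$ gives $\gamma\le6\tau+54\phi(R/4)/N$. Among the runs at the returned radii, output the point with the smallest *score* $\gamma+\tau$.

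For a nondecreasing $\phi:(0,\infty)\to[0,\infty]$, define $\phi^{-1}(s)=\sup\{x>0:\phi(x)<s\}$, with $\sup\emptyset=0$.

**Theorem 1.** *For every nondecreasing $\phi$, Algorithm 2 makes at most $3Kn\le T$ queries. With probability at least $1-\delta$, its output satisfies*
$$
f(\bar w)-f^\star\le C\Big(\varepsilon_\star(N)+\frac{D\phi(D)+\bar\sigma\,\phi^{-1}(\bar\sigma)}{N}\Big).
$$

Consider bounded noise with $\sigma\le\sigma_{\max}$. The choice $\phi\equiv\sigma_{\max}$ gives $\varepsilon_\star(N)+D\sigma_{\max}/N$. This recovers (1) and its accelerated version, with only doubly logarithmic factors in $T$ and the range. The choice $\phi(x)=\sigma_{\max}\mathbf 1\{x>D_{\min}\sqrt N\}$ gives the same bound, and removes the $\sigma_{\max}$ term when $D\le D_{\min}\sqrt N$. Step functions of this kind drive Section 4.

The proof uses the following lemma, which is proved in Appendix A. It separates the error of a run into an observable part and a small unobservable slope $b$.

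**Lemma 1.** *Let $b=18\bar\sigma/N$. Suppose that at most $T$ queries are spent on at most $2kK$ calls to $\mathsf{Avg}$ and $\mathsf{Run}$, with adaptively chosen arguments. With probability at least $1-\delta$, every call to $\mathsf{Avg}$ satisfies $\|\mathsf{Avg}(w)-\nabla f(w)\|\le4\sigma/\sqrt N$, and every call $\mathsf{Run}(R)$ satisfies*
$$
f(x)-f^\star\le(D-R)\gamma+(R+D)(\tau+b)
\qquad\text{and}\qquad \tau\le200\rho(R). \tag{2}
$$

**Proof of Theorem 1.** Assume the event of Lemma 1. By (2), every run satisfies
$$f(x)-f^\star\le(R+D)(\gamma+\tau+b). \tag{3}$$

A passing run with $R\le4D$ has score
$$\gamma+\tau\le7\tau+54\phi(D)/N\le5600\rho(D)+54\phi(D)/N. \tag{4}$$

Now take a failing run with $R\ge2D$. Since $f(x)\ge f^\star$, (2) gives $0\le-\frac R2\gamma+\frac{3R}2(\tau+b)$. Hence
$$6\tau+54\phi(R/4)/N<\gamma\le3\tau+3b.$$
It follows that $\tau<b$, $\gamma<6b$ and $\phi(R/4)<\bar\sigma$. Thus
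$$\gamma+\tau<7b\qquad\text{and}\qquad R\le4\phi^{-1}(\bar\sigma). \tag{5}$$

Suppose that $\mathsf{Bisect}$ returns $\{R_0\}$, or a pair $\{R,2R\}$ with $R<2D$. All returned radii are then at most $4D$, and one of them passed. By (3) and (4), the error is at most
$$5D\big(5600\rho(D)+54\phi(D)/N+b\big).$$
This has the required form, because $\kappa\le\sqrt N$ implies $b\le18\rho(D)$.

Otherwise the smallest returned radius $R$ failed and satisfies $R\ge2D$. The output has radius at most $2R$, and its score is below $7b$ by (5). By (3) and (5), its error is at most $\frac52R\cdot8b\le80b\,\phi^{-1}(\bar\sigma)$. ∎

The argument is deterministic on the event of Lemma 1. It therefore also applies when $\phi$ is chosen from earlier observations.

## 4 Fully Parameter-Free Optimization with a Few Candidates

We now choose $\phi$ from the data. Algorithm 3 measures the initial slope $\hat G$ and a distance $r$ over which this slope changes by a constant factor. Candidate $j$ may travel a distance of order $M^jr$ without penalty. It goes farther only if it sees a slope of order at least $\hat G/M^j$.

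> **Algorithm 3.** Input: $k\ge2$ and $M\ge1$.
>
> 1. Set $\hat g=\mathsf{Avg}(0)$ and $\hat G=\|\hat g\|$. If $\hat G=0$, return $k$ copies of $w_1$. Otherwise set $v=-\hat g/\hat G$.
> 2. Call $\mathsf{Bisect}$, where $R$ passes if $\langle\mathsf{Avg}(Rv),v\rangle>-\hat G/2$. Let $r$ be the largest returned radius.
> 3. For $j=1,\dots,k-1$, set $u_j=\mathsf{Search}(\phi_j)$, where $\phi_j(x)=N\hat GM^{-j}\,\mathbf 1\{x>M^jr\}$.
>
> Return $u_0=w_1,u_1,\dots,u_{k-1}$.

**Theorem 2.** *Algorithm 3 makes at most $T$ queries. With probability at least $1-\delta$,*
$$
\min_{0\le j<k}f(u_j)-f^\star\le C\Big(\varepsilon_\star(N)+\frac{M\bar\sigma D}{N}+L\Big(\frac{D}{M^{k-1}}\Big)^{1+\nu}\Big).
$$

The algorithm does not use $L$, $\nu$, $\sigma$, or bounds on them. For bounded noise, the choice $M=\sqrt N$ makes the middle term equal to the usual statistical error.

**Corollary 1.** *Let $p=\infty$ and $M=\sqrt N$. Each of the following holds with probability at least $1-\delta$.*

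1. *For $k=3$, the best candidate has error at most $C\varepsilon_\star(N)$.*
2. *For $k=2$, the better candidate has error at most*
$$\varepsilon=C\big(LD^{1+\nu}N^{-(1+\nu)/2}+\sigma DN^{-1/2}\big).$$
*In particular, if $\varepsilon<f(w_1)-f^\star$, then $f(u_1)-f^\star\le\varepsilon$.*

Both parts follow by substitution, and the first uses $1+\nu\ge(1+3\nu)/2$.

If function values with noise bounded by $\sigma_0$ are available, $T$ evaluations at each of the three points select one of them. This adds error $O(\sigma_0\sqrt{\ln(6/\delta)/T})$ and failure probability $\delta$ (Attia and Koren, 2024, Lemma 4). With exact values, two comparisons suffice.

The proof of Theorem 2 needs the fact that the first two steps give lower bounds on both $D$ and $L$. Let $G_1=\|\nabla f(0)\|$. By convexity, $f(0)-f^\star\le G_1D$.

**Lemma 2.** *On the event of Lemma 1, if $G_1>36\sigma/\sqrt N$, then*
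$$\hat G\ge\tfrac89G_1,\qquad r\le6D,\qquad \hat G\le4Lr^\nu .$$

**Proof.** Each average has error at most $G_1/9$. Hence $\hat G\ge\frac89G_1>0$, and each error is at most $\hat G/8$. Put $s(R)=\langle\nabla f(Rv),v\rangle$, so that $s(0)\le-\frac78\hat G$.

If $R$ fails the test, then $s(R)\le-\frac38\hat G$. Convexity gives
$$\tfrac38\hat GR\le f(0)-f(Rv)\le G_1D\le\tfrac98\hat GD,$$
so $R\le3D$. Since $R_J\ge4D$, the radius $R_J$ cannot fail. Thus $r$ passed, and either $r=D_{\min}$ or $r/2$ failed. In both cases $r\le6D$.

Because $r$ passed, $s(r)>-\frac58\hat G$. Therefore $Lr^\nu\ge s(r)-s(0)\ge\hat G/4$. ∎

Candidate $j$ can be too conservative only when the minimizer is far away and the noise is small. These are the two conditions under which candidate $j+1$ is safe.

**Proof of Theorem 2.** There are at most $K+1$ averages and $(k-1)K$ runs. They use at most $3kKn\le T$ queries, so Lemma 1 applies. Assume its event.

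If $G_1\le36\sigma/\sqrt N+2M\bar\sigma/N$, then $u_0$ satisfies the bound, since its error is at most $G_1D$. Otherwise Lemma 2 applies and gives $\hat G\ge M\bar\sigma/N$.

Call $j\in\{1,\dots,k-1\}$ *admissible* if
$$\frac{\bar\sigma}N\le\frac{\hat G}{M^j}\qquad\text{and}\qquad M^{j-1}r\le6D .$$
The index $1$ is admissible. Let $j$ be the largest admissible index. The two conditions give $\phi_j^{-1}(\bar\sigma)\le M^jr\le6MD$. By Theorem 1,
$$
f(u_j)-f^\star\le C\Big(\varepsilon_\star(N)+\frac{6M\bar\sigma D}N+\frac{\hat GD}{M^j}\mathbf 1\{D>M^jr\}\Big).
$$

It remains to bound the last term when $D>M^jr$. If $j<k-1$, then $j+1$ satisfies the second admissibility condition, so it must violate the first. This gives $\hat GD/M^j<M\bar\sigma D/N$. If $j=k-1$, then Lemma 2 gives $\hat G\le4Lr^\nu\le4L(D/M^j)^\nu$. The last term is then at most $4L(D/M^{k-1})^{1+\nu}$. ∎

## 5 Information-Theoretic Limits

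In this section methods may be randomized, and all instances are one-dimensional. Assume $e^{-T}\le\delta\le1/(4k^2)$, and put
$$\bar N=T/\ln(1/\delta),\qquad H=\bar N^{1-1/p}.$$

### 5.1 The number of candidates

The next theorem matches both additional terms of Theorem 2.

**Theorem 3.** *Fix $k\ge1$, $M\ge1$, $L>0$, $\nu\in[0,1]$ and $p\in(2,\infty]$. Let $\Lambda=512M$, and suppose $D_{\max}/D_{\min}\ge\Lambda^k$. Consider any method that returns $k$ points, and which may know $L$, $\nu$ and $p$. There is an $(L,\nu)$-smooth instance with $D\in[D_{\min},D_{\max}]$ on which, with probability greater than $\delta$, every returned point has error greater than*
$$
\frac{M\sigma D}{H}+\frac L{256}\Big(\frac D{\Lambda^{k-1}}\Big)^{1+\nu}.
$$

For bounded noise and fixed $k$, these terms agree with those of Theorem 2 up to doubly logarithmic factors, including the dependence on $\delta$. For finite $p$ we claim agreement only for fixed $\delta$, because $\kappa$ is polynomial in $1/\delta$.

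The case $k=2$ also constrains single-output methods whose guarantee is required only when it is below the initial gap. To see this, append $w_1$ to the output. For smooth objectives and fixed $\delta$, such a method with noise term $\widetilde O(\sigma D/\sqrt T)$ cannot improve on $\beta D^2/T$ by more than logarithmic factors. If it achieves $O(\beta D^2/T^2)$, the coefficient of $\sigma D$ in its guarantee does not tend to zero. So the rate in part 2 of Corollary 1 cannot be accelerated.

Define the *price* of $k$ candidates as the infimum of all $P$ for which some method, on every instance with the given $\nu$ and $p$, has best error at most $P\varepsilon_\star(T)$ with probability at least $1-\delta$.

**Corollary 2.** *Fix $k\ge2$, $\nu$, $p$ and $\delta\le1/(4k^2)$. Let $T\to\infty$ with $T^{2k}\le D_{\max}/D_{\min}\le2^T$, and set*
$$
\ell=(k-1)(1+\nu),\qquad c=\frac12-\frac1p,\qquad
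\alpha=\frac{[(1+3\nu)/2-\ell c]_+}{1+\ell}.
$$
*The price is $\widetilde O(T^\alpha)$, and it is $\Omega(T^\alpha)$ if $\alpha>0$. The least number of candidates with polylogarithmic price is*
$$1+\Big\lceil\frac{1+3\nu}{1+\nu}\cdot\frac p{p-2}\Big\rceil,$$
*where $p/(p-2)=1$ for $p=\infty$.*

**Proof.** Take $M=T^{c+\alpha}$ in Theorems 2 and 3. Since $c+\alpha<3/2$, the range condition holds for large $T$. We have $M\kappa/N=\widetilde O(T^{\alpha-1/2})$ and $M/H=\Theta(T^{\alpha-1/2})$. Also $M^{-\ell}\le T^{\alpha-(1+3\nu)/2}$, with equality if $\alpha>0$. This proves both bounds.

Solving $\alpha=0$ for $k$ gives the stated number. One candidate never suffices, since Theorem 3 with $k=1$ and $M=T$ gives price $\Omega(\sqrt T)$. ∎

To prove Theorem 3 we extend the rare-event argument to lists.

**Lemma 3.** *Let $f_0,\dots,f_k$ be convex differentiable functions on $\mathbb R$ with $|f_j'-f_k'|\le b_j$ everywhere, where $b_k=0$. There are oracles for the $f_j$, with noise levels $\sigma_j=4Hb_j$, that have the following property. For any disjoint intervals $I_0,\dots,I_k$ and any method returning $k$ points, there is a $j$ such that on oracle $j$ the output misses $I_j$ with probability greater than $\delta$.*

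**Proof.** Let $q=1/(4\bar N)\le1/4$. Oracle $j$ draws $B\sim\mathrm{Bernoulli}(q)$ and returns
$$f_k'(w)+\frac Bq\big(f_j'(w)-f_k'(w)\big).$$
This is unbiased, and its noise has magnitude at most $b_j|B/q-1|$. We have $|B/q-1|\le1/q$, and for finite $p$,
$$\mathbb E|B/q-1|^p=(1-q)\big((1/q-1)^{p-1}+1\big)\le q^{1-p}.$$
The noise level is therefore at most $b_jq^{-(1-1/p)}\le4Hb_j$.

All $T$ coins equal zero with probability $(1-q)^T\ge e^{-2qT}=\sqrt\delta$. Conditionally on this event, the output has the same law as under oracle $k$. If the lemma were false, then under oracle $k$ the output would miss each $I_j$ with $j<k$ with probability at most $\sqrt\delta$, and would miss $I_k$ with probability at most $\delta$. Since $k\sqrt\delta+\delta<1$, some list of $k$ points would meet $k+1$ disjoint intervals. This is impossible. ∎

**Proof of Theorem 3.** Replacing $f$ by $\frac L2s^{1+\nu}f(\cdot/s)$ turns a $(2,\nu)$-smooth instance into an $(L,\nu)$-smooth one. It multiplies the error and both terms of the bound by the same factor. Taking $s=\Lambda D_{\min}$, we may assume $L=2$ and $D_{\min}=1/\Lambda$.

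Let $h$ be a smoothed hinge with derivative $h'(x)=\min\{[x]_+,1\}-1$. For $j=0,\dots,k$, define
$$
D_j=\Lambda^{j-1},\qquad F(w)=\sum_{i=1}^kh(w/D_i),\qquad b_j=-F'(D_j),\qquad f_j(w)=F(w)+b_jw .
$$
Each $f_j$ is convex, and its closest minimizer is $D_j\in[D_{\min},D_{\max}]$. It is $(2,\nu)$-smooth because
$$|F'(x)-F'(y)|\le\sum_{i=1}^k\frac{\min\{|x-y|,1\}}{D_i}\le2|x-y|^\nu .$$

Only the terms with $i>j$ contribute to $F'(D_j)$. Thus $b_k=0$ and $0\le b_j\le2/(\Lambda D_j)$. With the oracles of Lemma 3, the bound claimed for instance $j$ is at most
$$4Mb_jD_j+\frac1{128}\le\frac1{64}+\frac1{128}<\frac1{32}.$$
It suffices to show that the intervals $I_j=\{w:f_j(w)-f_j(D_j)<1/32\}$ are disjoint.

The error $f_j(w)-f_j(D_j)$ equals $F(w)-F(D_j)-F'(D_j)(w-D_j)$. This is the sum of the nonnegative Bregman divergences of the $k$ hinges.

- If $j\ge1$ and $w=D_j/2$, hinge $j$ contributes $1/8$.
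- If $j<k$ and $w=D_{j+1}/2$, hinge $j+1$ contributes $\frac12(\frac12-\frac1\Lambda)^2\ge\frac1{32}$.

The interval $I_j$ contains $D_j$. Hence it lies strictly to the right of $D_j/2$ when $j\ge1$, and strictly to the left of $D_{j+1}/2$ when $j<k$. The intervals are disjoint, and Lemma 3 completes the proof. ∎

### 5.2 Trade-offs with one candidate

Finally, we show that the functions $\phi$ of Theorem 1 account for all attainable excess terms.

**Theorem 4.** *Let $p=\infty$ and $k=1$, and fix $\nu$. Suppose that for all $L>0$, $\sigma\ge0$ and $D\in[D_{\min},D_{\max}]$, a method has error at most $LD^{1+\nu}/16+E(D,\sigma)$ with probability at least $1-\delta$. Suppose also that $E$ takes values in $[0,\infty]$ and is nondecreasing in $\sigma$. Then there is a nondecreasing $\phi$ such that, for all these $D$ and $\sigma$,*
$$D\phi(D)+\sigma\phi^{-1}(\sigma)\le128\bar NE(D,\sigma)+6\sigma D .$$

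With this $\phi$, Algorithm 2 has error $O\big(\varepsilon_\star(N)+(\bar N/N)E(D,\sigma)\big)$, and the ratio $\bar N/N$ is doubly logarithmic.

**Proof.** We first show that for $\sigma>0$ and $D,R$ in the range with $R\ge6D$,
$$\max\{E(R,0),E(D,\sigma)\}\ge\frac{\sigma R}{64\bar N}. \tag{6}$$

Let $a=\sigma/(8\bar N)$. For $s\in\{D,R\}$, let $\psi_s$ have derivative $2a(w/s-1)$ clipped to $[-a,a]$. This function has minimizer $s$ and is $(2as^{-\nu},\nu)$-smooth. The first term of the assumed guarantee is therefore at most $aR/8$.

The error of $\psi_R$ is at least $aR/4$ on $w\le R/2$. The error of $\psi_D$ is at least $a(R/2-3D/2)\ge aR/4$ on $w\ge R/2$. Apply Lemma 3 with $f_0=\psi_D$, $f_1=\psi_R$, $b_0=2a$, $I_0=(-\infty,R/2)$ and $I_1=(R/2,\infty)$. The noise levels are $\sigma$ and $0$. One of the two guarantees must be at least $aR/4$, which gives (6).

Now define, with $\inf\emptyset=\infty$,
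$$\phi(x)=64\bar N\inf\{E(R,0)/R:\ R\ge x,\ R\in[D_{\min},D_{\max}]\}.$$
This function is nondecreasing, and $D\phi(D)\le64\bar NE(D,0)\le64\bar NE(D,\sigma)$.

If $x\ge6D$ and $\phi(x)<\sigma$, then some $R\ge x$ in the range has $E(R,0)<\sigma R/(64\bar N)$. By (6), $\sigma x\le64\bar NE(D,\sigma)$. Hence $\sigma\phi^{-1}(\sigma)\le64\bar NE(D,\sigma)+6\sigma D$. Adding the two bounds proves the theorem. ∎

## References

- A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024. arXiv:2402.03126.
- Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019a.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019b.
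- A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. arXiv:2405.20540, 2024.
- S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49(2), 2021.
- A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.
- A. Khaled and C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.
- I. Kreisler, M. Ivgi, O. Hinder, and Y. Carmon. Accelerated parameter-free stochastic optimization. *COLT*, 2024.
- I. Kreisler, Y. Carmon, and O. Hinder. Clipping the price of adaptivity at the tail. arXiv:2606.22669, 2026.
- G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.
- J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. *JMLR*, 27, 2026.
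- A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 2010.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152, 2015.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.
- A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, and V. Cevher. Universal gradient methods for stochastic convex optimization. arXiv:2402.03210, 2024.
- Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, and P. Zhao. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.

## A Proofs for Section 3

Lemma 1 combines a deterministic regret bound with a concentration inequality whose variance term is observable.

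### A.1 The regret of a run

**Lemma 4.** *If the squared norms of the $3n$ noise vectors in $\mathsf{Run}(R)$ sum to at most $7n\sigma^2$, then $\tau\le200\rho(R)$.*

**Proof.** Put $q_t=t\|g_t-m_t\|$, $d_t=\|z_t-y_{t-1}\|$ and $d_t'=\|z_t-y_t\|$. For $z=P_t(g)$ and $\|w\|\le R$, first-order optimality gives
$$t\langle g,z-w\rangle\le\frac{S_{t-1}}{2R}\big(\|w-y_{t-1}\|^2-\|w-z\|^2-\|z-y_{t-1}\|^2\big).$$
Apply this to $z_t$ with comparator $y_t$, and to $y_t$ with comparator $w$. Adding $t\langle g_t-m_t,z_t-y_t\rangle\le q_td_t'$ yields
$$
t\langle g_t,z_t-w\rangle\le q_td_t'+\frac{S_{t-1}}{2R}\big(\|w-y_{t-1}\|^2-\|w-y_t\|^2-d_t^2-d_t'^2\big).
$$

Sum over $t$, noting that all distances are at most $2R$. By summation by parts, the terms containing $w$ contribute at most $2RS_n$. Replacing $S_{t-1}$ by $S_t$ in the last two terms costs at most $4RS_n$. Moreover,
$$q_td_t'-\frac{S_t}{2R}d_t'^2\le\frac{Rq_t^2}{2S_t}\le R(S_t-S_{t-1}),$$
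where $0/0=0$. Therefore
$$\frac{A_n\mathcal E}R\le7S_n-\frac12\sum_t\frac{S_td_t^2}{R^2}. \tag{7}$$

Let $\eta_t$ be the sum of the noise norms in $m_t$ and $g_t$, so that $\sum_t\eta_t^2\le14n\sigma^2$. Since $\|x_t-\tilde x_t\|=2d_t/(t+1)$, smoothness gives $q_t\le n\eta_t+2Ln^{1-\nu}d_t^\nu$. Using $x^\nu\le1+x$ at $x=nd_t^2/R^2$, we obtain
$$q_t^2\le2n^2\eta_t^2+8L^2R^{2\nu}n^{2-3\nu}\big(1+nd_t^2/R^2\big).$$

Define
$$\pi_t=2n^2\eta_t^2+8L^2R^{2\nu}n^{2-3\nu},\qquad Z^2=28n^3\sigma^2+8L^2R^{2\nu}n^{3-3\nu}.$$
Then $q_t^2\le\pi_t+Z^2d_t^2/R^2$ and $\sum_t\pi_t\le Z^2$. Also $\sum_tS_tq_t^2\ge\int_0^{S_n^2}\sqrt x\,dx=\frac23S_n^3$. Substituting these facts in (7) gives
$$\frac{A_n\mathcal E}R\le\frac{15}2S_n-\frac{S_n^3}{3Z^2}\le14Z,$$
where the last step maximizes over $S_n\ge0$.

Since $A_n\ge n^2/2$ and $n\ge N$, we get $\mathcal E/R\le28Z/n^2\le150\rho(R)$. Finally, $V\le14n\sigma^2$, so $6\sqrt{\theta V}/n\le23\sigma/\sqrt N$. ∎

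### A.2 Concentration with paired samples

The following is an empirical Bernstein inequality in the style of Howard et al. (2021), with the variance measured by pairs.

**Lemma 5.** *For $t=1,\dots,n$, suppose that, given the past, $X_t$ and $X_t'$ are independent and identically distributed, have mean zero, and are bounded in magnitude by $a>0$. Let $W=\sum_t(X_t-X_t')^2$ and $\theta\ge1$. With probability at least $1-(1+\log_2n)e^{-\theta}$,*
$$\sum_tX_t\le3\sqrt{\theta W}+4a\theta .$$

**Proof.** Fix $0<\lambda\le1/(4a)$ and condition on the past. Set
$$U=\lambda^2(X_t-X_t')^2,\qquad Y=\lambda X_t-U,\qquad v=\lambda^2\mathbb EX_t^2.$$
Then $U\le1/4$, $Y\le1/4$ and $\mathbb EU=2v$. Hence $\mathbb EY=-2v$ and $\mathbb EY^2\le2v+2\mathbb EU^2\le3v$. Since $e^y\le1+y+\frac23y^2$ for $y\le1/4$, we have $\mathbb Ee^Y\le1$. Iterating over $t$ and applying Markov's inequality gives
$$\sum_tX_t\le\lambda W+\theta/\lambda$$
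except with probability $e^{-\theta}$.

Take a union bound over $\lambda_i=2^{-i}/(4a)$ for $0\le i\le\lfloor\log_2n\rfloor$. Let $\lambda^*=\sqrt{\theta/W}$, and note that $\lambda^*\ge1/(2a\sqrt n)\ge\min_i\lambda_i$. If $\lambda^*\ge\lambda_0$, the choice $\lambda_0$ gives the bound $\sqrt{\theta W}+4a\theta$. Otherwise some $\lambda_i\in(\lambda^*/2,\lambda^*]$ gives the bound $3\sqrt{\theta W}$. ∎

### A.3 Proof of Lemma 1

If $\sigma=0$, all the noise estimates below hold trivially, so assume $\sigma>0$.

**Truncation.** For a query with noise $\xi$, let $\xi^\circ=\xi\mathbf 1\{\|\xi\|\le\bar\sigma\}$. Let $\mu$ be the conditional mean of $\xi^\circ$ given the past, and let $\zeta=\xi^\circ-\mu$. Conditionally on the past,
$$\|\mu\|\le\bar\sigma/T,\qquad\|\zeta\|\le2\bar\sigma,\qquad\mathbb E\|\zeta\|^2\le\sigma^2 .$$
For finite $p$, the first bound follows from $\|\mu\|\le\sigma^p/\bar\sigma^{p-1}$. For $p=\infty$, we have $\mu=0$.

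Let $\Omega_0$ be the event that $\xi=\xi^\circ$ in every query. By Markov's inequality and a union bound, $\Pr(\Omega_0)\ge1-\delta/2$. We now treat each call conditionally on the history before it, and intersect the resulting events with $\Omega_0$.

**Averages.** We use the Bernstein form of Pinelis (1994, Theorem 3.4). For independent mean-zero vectors in a Hilbert space with $\|\zeta_i\|\le a$ and $\sum_i\mathbb E\|\zeta_i\|^2\le v$,
$$\Pr\Big(\Big\|\sum_i\zeta_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2v+2as/3}\Big).$$
Take $v=n\sigma^2$, $a=2\bar\sigma\le2\sigma\sqrt{n/\theta}$ and $s=3\sigma\sqrt{n\theta}$. The probability is at most $2e^{-\theta}$. Outside this event and on $\Omega_0$, the average has error at most $3\sigma/\sqrt N+\bar\sigma/T\le4\sigma/\sqrt N$.

**The bound on $\tau$.** Since $e^x\le1+2x$ on $[0,1]$, each query satisfies
$$\mathbb E\exp(\|\xi^\circ\|^2/\bar\sigma^2)\le\exp(2/\kappa^2)$$
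conditionally on the past. Except with probability $e^{-\theta}$, the $3n$ queries of a run therefore satisfy
$$\sum\|\xi^\circ\|^2\le6n\sigma^2+\theta\bar\sigma^2\le7n\sigma^2 .$$
On $\Omega_0$, Lemma 4 then gives $\tau\le200\rho(R)$.

**The error bound.** The update implies $t(z_t-x_t)=A_{t-1}(x_t-x_{t-1})$. Two applications of convexity give
$$t\langle\nabla f(x_t),z_t-w^\star\rangle\ge t\big(f(x_t)-f^\star\big)+A_{t-1}\big(f(x_t)-f(x_{t-1})\big).$$
The right-hand sides sum to $A_n(f(x_n)-f^\star)$.

Let $\xi_t=g_t-\nabla f(x_t)$ and $v_t=\frac{t(w^\star-z_t)}{n(R+D)}$. Then $\|v_t\|\le1$, and $v_t$ is determined before $g_t$ and $g_t'$ are drawn. Since $\mathcal E=A_n^{-1}\sum_tt\langle g_t,z_t\rangle+R\gamma$, we obtain
$$
f(x_n)-f^\star\le\mathcal E+(D-R)\gamma+\frac{n(R+D)}{A_n}\sum_t\langle\xi_t,v_t\rangle . \tag{8}
$$

Let $\zeta_t,\zeta_t'$ be the centered truncated noises of $g_t,g_t'$. Apply Lemma 5 to $X_t=\langle\zeta_t,v_t\rangle$ and $X_t'=\langle\zeta_t',v_t\rangle$, with $a=2\bar\sigma$. On $\Omega_0$ we have $\zeta_t-\zeta_t'=g_t-g_t'$, so $W\le V$. The means $\mu$ contribute at most $n\bar\sigma/T\le\bar\sigma$ in total. Thus
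$$\sum_t\langle\xi_t,v_t\rangle\le3\sqrt{\theta V}+9\bar\sigma\theta .$$
Substituting in (8), and using $n/A_n\le2/n$ and $\mathcal E\le(R+D)[\mathcal E]_+/R$, proves the first inequality in (2).

**Union bound.** The exceptional events of each call have probability at most $(2+\log_2n)e^{-\theta}$. This is at most $e^{-\theta}\log_2T$, because $T\ge9n$. Over at most $2kK$ calls, these probabilities sum to at most $\delta/2$. Adding the probability that $\Omega_0$ fails completes the proof. ∎
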